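# On the Quadratic Gap between Layer-wise and Entire-Model Compressed Communication for Feature Learning in Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient compression can be applied to each layer of a neural network or to the flattened gradient of the entire model. Standard analyses regard the layers as arbitrary blocks of coordinates. They do not determine which choice is better for a network, or how many bits the network needs. We study both questions for smooth networks of width $m$ and fixed depth, with $d=\Theta(m^2)$ parameters, trained for a fixed number of SGD steps in the maximal update parametrization.

For $m\le k\le m^2$, we prove that a layer-wise form of Random $k$, using $O(k)$ expected bits per step in each direction, changes the features by $O(\sqrt{m/k})$ and the predictions by $O(m/k)$. The constants do not depend on the batch size or the number of workers. Hence $O(\sqrt d)$ bits per step reproduce uncompressed training to any fixed accuracy. For multilayer perceptrons, reproducing the first-layer features after even one step requires $\Omega(\sqrt d)$ bits from every compressor whose decoder does not see the weights. It requires $\Omega(d)$ bits from every compressor that does not see the layer boundaries. The last bound assumes a fixed, arbitrarily small round-off noise in the gradient. For entire-model Top $k$, Random $k$, thresholding, TernGrad and QSGD, it holds for the number of nonzero entries without any noise.

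## 1 Introduction

In data-parallel training, workers exchange a gradient with $d$ entries at every step. Sparsification and quantization reduce this traffic, and the standard theory charges for the reduction. Unbiased sparsification to $k$ entries inflates the second moment of the gradient by $d/k$. QSGD reaches about $\sqrt d$ nonzero entries at the price of a variance factor $\sqrt d$ (Alistarh et al. 2017). Error feedback moves the price to lower-order terms (Karimireddy et al. 2019; Sahu et al. 2021). For worst-case convex problems in Euclidean geometry, $\Omega(d)$ bits per gradient are needed to keep the uncompressed rate (Mayekar and Tyagi 2020).

Dutta et al. (2020) pointed out that this theory compresses the *entire model*, whereas implementations compress *layer by layer*. They derived an upper bound that favors layer-wise compression, but their experiments found that either choice can win. Later systems tune the compression of each layer (Alimohammadi et al. 2022). A comparison of upper bounds for general smooth functions cannot settle the matter, since it uses no property of a layer.

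This leaves three questions. First, how many bits per step does a deep network need in order to train as it would without compression? Second, can a simple layer-wise method attain that number? Third, can an entire-model method attain it?

We study these questions as the width $m$ grows, in the maximal update parametrization, where features change by a constant amount in each step (Yang and Hu 2021). The answers come from a distinction between two kinds of layers. An $m\times m$ weight matrix acts through sums over $m$ neurons. Sampling $k$ entries of its gradient replaces each average over $m$ neurons by an average over about $k/m$ random neighbors, which is accurate once $k/m$ is a large constant. An input layer gives each neuron its own few parameters, and no such averaging protects them. A compressor that cannot tell these $O(m)$ entries from the other $\Theta(m^2)$ must spend bits on a constant fraction of all entries.

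The closest guarantees we know bound the cost of sketching by the trace or intrinsic dimension of the Hessian (Yue et al. 2023; Shrivastava et al. 2024; Chen, Li, and Banerjee 2024). They cover arbitrarily long runs, but they take the Hessian quantity as a hypothesis and do not control the learned features. Sending the rank-one factors of the gradient costs $O(m)$ numbers per sample (Zhang et al. 2017), and so grows with the batch. Low-rank compression (Vogels et al. 2019) also sends $O(m)$ numbers at fixed rank, but its worst-case contraction factor deteriorates with $m$. Maass and Chizat (2026) show that random gradient masking and dropout have the same limit in large residual networks. The idea that entrywise sampling barely changes the action of a matrix goes back to Achlioptas and McSherry (2007). Operator-norm bounds of that kind do not suffice here, because the sampling error has unbounded operator norm when $k=O(m)$.

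Our contributions are as follows.

**Layer-wise compression with $O(\sqrt d)$ bits.** We give every layer the same budget $k$, instead of the same ratio. For smooth networks of fixed depth and a fixed number of steps, the effect on predictions is then $O(m/k)$ (Theorem 1). This holds with compression in both directions, with momentum, with heterogeneous data, and without error feedback. The rate is tight (Proposition 1). With fixed data, exact gradients and $m\ll k\ll m^2$, the effect is asymptotically a constant times $m/k$ (Theorem 2).

**A quadratic gap.** For multilayer perceptrons, we prove that reproducing the features takes $\Omega(\sqrt d)$ bits for all compressors with weight-independent decoders. It takes $\Omega(d)$ bits for all layer-blind compressors, given any fixed positive level of round-off noise (Theorem 3).

**Moment bounds for sparse computations.** The main tool bounds all moments of a computation that reuses dense and sparse random matrices, uniformly in the width and the batch size (Lemma 1). Golikov and Yang (2022) prove such bounds for matrix entries with $q$-th moment $O(m^{-q/2})$. We need only $O(1/m)$, which admits masks with a bounded expected number of entries per row.

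Our upper-bound constants depend on the depth and the number of steps, and the proof lets them grow quickly. We do not cover ReLU or adaptive optimizers.

## 2 Preliminaries

**Notations.** Matrices are bold and $\odot$ is the entrywise product. Scalar functions of vectors act coordinatewise. For $x\in\mathbb R^m$, put $\langle x\rangle=\frac1m\sum_a x_a$. For a random vector, put $\|x\|_q=(\mathbb E\langle|x|^q\rangle)^{1/q}$. The averaging matrix is $\mathbf P=\frac1m\mathbf 1\mathbf 1^\top$. A function is *polynomially smooth* if it and each of its partial derivatives, of every order, are bounded by polynomials.

**Networks.** The parameter $\theta$ consists of $L$ layers. Each is a *vector layer* in $\mathbb R^m$ or a *matrix layer* in $\mathbb R^{m\times m}$. There is at least one matrix layer, so $d=\Theta(m^2)$.

On a sample $\xi$, the forward pass computes vectors $x^1,\dots,x^R\in\mathbb R^m$. Each of them is one of the following:

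- a vector layer;
- the product of a matrix layer, or of $\mathbf P$, with an earlier vector;
- a coordinatewise function $\psi(\,\cdot\,;\xi)$ of earlier vectors.

The list of operations does not depend on $m$. Predictions are averages $\langle x^r\rangle$, and the loss is $F(\theta,\xi)=\langle x^R\rangle$.

This describes multilayer perceptrons and residual networks. It also describes convolutional, recurrent and attention networks with a fixed number of pixels, tokens and heads. An input layer of fixed input dimension, a bias and a readout each consist of vector layers.

**Training.** At step $t$, worker $i\in[n]$ has a finite mini-batch $B_t^i$. For layer $j$ it computes

$$G_t^{i,j}=\frac{m}{|B_t^i|}\sum_{\xi\in B_t^i}\nabla_jF(\theta_t,\xi)+\sigma N_t^{i,j}. \tag{1}$$

The factor $m$ is common to all layers and makes the entries of order one. The entries of $N$ are independent and uniform on $[-\frac12,\frac12]$. They model round-off of size $\sigma\in[0,1]$, and $\sigma=0$ is exact arithmetic.

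Given aggregated gradients $\tilde G_s^j$, the update is

$$\theta_t^j=\theta_0^j-\kappa_j\sum_{s<t}\eta_{t,s}\tilde G_s^j,\qquad \kappa_j=\begin{cases}1&\text{for a vector layer,}\\ 1/m&\text{for a matrix layer.}\end{cases} \tag{2}$$

The coefficients $\eta_{t,s}$ are fixed. They include SGD with any schedule, with or without heavy-ball or Nesterov momentum. The factors $\kappa_j$ are those of the maximal update parametrization.

The *uncompressed run* uses $\tilde G_t^j=\frac1n\sum_iG_t^{i,j}$. A compressed run has the same initialization, mini-batches and round-off. We mark its parameters and forward vectors with a tilde.

## 3 Layer-wise Gradient Compression

We use the bidirectional framework of Dutta et al. (2020), with subtractively dithered rounding (Schuchman 1964). To *round $z$ with step $\Delta$*, the two parties draw a fresh uniform $U\in[-\frac12,\frac12]$ from a shared seed. The sender transmits the integer $J$ nearest to $z/\Delta+U$, using $O(\log(2+|J|))$ bits. The receiver reads $\Delta(J-U)$. For every $z$, the error is uniform on $[-\frac\Delta2,\frac\Delta2]$.

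> **Algorithm 1: Layer-wise Random $k$ with a common budget**
>
> **Input:** a budget $k\in[m,m^2]$. Set $(p_j,\Delta_j)=(1,m/k)$ for a vector layer and $(p_j,\Delta_j)=(k/m^2,1)$ for a matrix layer.
>
> At each step $t$, for each layer $j$:
>
> 1. **All nodes** draw the same mask, with independent Bernoulli$(p_j)$ entries, from the shared seed.
> 2. **Worker $i$** sends the entries of $G_t^{i,j}$ selected by the mask, rounded with step $\Delta_j$.
> 3. **The master** averages them, rounds the averages with step $\Delta_j$, and broadcasts the result.
> 4. **Each worker** divides the result by $p_j$ and sets the other entries to zero. It uses this $\tilde G_t^j$ in (2).

No indices are sent. A layer can be transmitted as soon as backpropagation produces its gradient.

### 3.1 Setup

**Assumption 1** (Smoothness). The functions $\psi(\,\cdot\,;\xi)$ are polynomially smooth, with bounds that do not depend on $\xi$.

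For bounded data, this admits tanh, GELU, SiLU, softplus, softmax, and the squared and cross-entropy losses. It also admits layer normalization with a positive stabilizer, after a smooth extension to negative values of the variance argument.

**Assumption 2** (Initialization). The initial entries are independent. They are $\mathcal N(0,1/m)$ in matrix layers. In each vector layer they have a fixed, possibly degenerate, Gaussian law.

**Assumption 3** (Independence). The mini-batches, the initialization, the round-off and the shared seed are mutually independent.

We condition on the mini-batches throughout, so nothing is assumed about the similarity of the workers' data. The analysis takes place in the following class of computations, modeled on tensor programs (Yang and Hu 2021).

**Definition 1** (Circuit). Let $(\omega_a)_{a\in[m]}$ and $(\omega_{ab})_{a,b\in[m]}$ be two independent families of i.i.d. random elements. A vector with entries $\chi(\omega_a)$ is *admissible* if $\mathbb E|\chi|^q\le K_q$ for all integers $q\ge2$. A matrix with entries $\chi(\omega_{ab})$, or its transpose, is *admissible* if

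$$\mathbb E\chi=0,\qquad \mathbb E|\chi|^q\le K_q/m\quad\text{for all integers }q\ge2.$$

The *nodes* of a circuit are admissible vectors, and the vectors obtained from earlier nodes by:

1. multiplication by $\mathbf P$ or by an admissible matrix;
2. a coordinatewise polynomially smooth function;
3. a deterministic convex combination of any finite number of nodes.

A family of circuits is *bounded* if the depth, the constants $K_q$, and the arities and polynomial bounds in operation 2 are uniform over the family. The width and the number of nodes are unrestricted.

**Lemma 1.** *In a bounded family of circuits, every node satisfies $\|x\|_q\le C_q$ for all $q\ge2$, and $\operatorname{Var}\langle x\rangle\le Cm^{-1/2}$.*

A matrix may be used many times, so it is not independent of the vectors it multiplies. The proof handles this by bounding Schatten norms of a discrete Jacobian along with the moments.

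## 4 Convergence Analysis

We now show that the compressed run converges to the uncompressed run as $k/m$ grows. All proofs are in Appendix A. Fix the network, the number of steps $T$ and the coefficients $\eta_{t,s}$. Let Assumptions 1–3 hold, and put $\varepsilon=\sqrt{m/k}$.

**Lemma 2.** *There are runs $\theta_t(\lambda)$, for $\lambda\in[0,1]$, such that $\theta_t(0)$ is the uncompressed run and $\theta_t(\varepsilon)$ is the run of Algorithm 1. For $t\le T$, their forward and backward vectors, and the first three $\lambda$-derivatives of these vectors, are nodes of a bounded family of circuits. The bounds are uniform in $m,k,n,\sigma,\lambda$ and the data.*

We write $\dot x$ and $\ddot x$ for derivatives at $\lambda=0$. The first-order effect of compression nearly cancels in averages.

**Lemma 3.** *Every forward vector satisfies $\mathbb E\langle\dot x\rangle^2\le C/m$.*

**Theorem 1** (Layer-wise compression). *There is a constant $C$, independent of $m,k,n,\sigma$ and the mini-batches, with the following property. For all $m\le k\le m^2$, all $t\le T$, every test sample and every forward vector $x$ at step $t$, Algorithm 1 satisfies*

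$$\|\tilde x-x\|_2\le C\sqrt{\frac mk},\qquad \Big(\mathbb E\big|\langle\tilde x\rangle-\langle x\rangle\big|^2\Big)^{1/2}\le C\,\frac mk .$$

*In each step, each worker sends and the master broadcasts at most $Ck$ bits in expectation.*

**Remark 1.** Suppose uncompressed training reaches a given expected loss in $T$ steps. Algorithm 1 then reaches that loss plus $\tau$ in the same $T$ steps, with the same learning rates, using $O(\sqrt d/\tau)$ bits per step. For fixed $\tau$, the relative variance of the compressed matrix gradients is of order $m$, yet no slowdown occurs.

The next result identifies the leading term.

**Theorem 2** (Scaling law). *Let $\sigma=0$, and fix $n$, the mini-batches, a step $t$ and a test sample $\xi$. There is a number $\Psi$ such that, along every sequence with $k/m\to\infty$ and $k/m^2\to0$,*

$$\frac km\Big(F(\tilde\theta_t,\xi)-F(\theta_t,\xi)\Big)\longrightarrow\Psi\quad\text{in }L^2 .$$

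*The same holds for each prediction, with its own constant.*

To leading order, a budget tuned at one width therefore transfers to another when $k/m$ is kept fixed. The following example shows that $\Psi$ can be positive.

**Proposition 1** (Tightness). *Let $F=\frac12\langle(\mathbf Wu)^2\rangle$, where $u$ initially has standard Gaussian entries. Take $n=1$, $\sigma=0$, and one SGD step of size $\frac12$. Run Algorithm 1 with arbitrary sampling probabilities $p_W,p_u\in(0,1]$ and arbitrary rounding steps. For all $m$ above an absolute constant,*

$$\mathbb E\big[F(\tilde\theta_1)-F(\theta_1)\big]\ge\frac1{40}\left[\frac1m\Big(\frac1{p_W}-1\Big)+\Big(\frac1{p_u}-1\Big)\right].$$

**Remark 2.** With the probabilities of Algorithm 1 and $k\le m^2/2$, the excess loss is $\Theta(m/k)$. Entire-model Random $k$ has $p_W=p_u=k/d$, and its excess loss is at least $(d/k-1)/40$. Layer-wise sampling with a common *ratio* is just as bad. The gain comes from the common *budget*.

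### Layer-wise compression vs entire-model compression

We now bound what other compressors can do. Let $L\ge3$, and let $\phi$ be a nonconstant polynomially smooth activation. Consider the multilayer perceptron

$$h^1=u,\qquad h^j=\mathbf W^j\phi(h^{j-1})\ \ (2\le j<L),\qquad f=\langle v\odot\phi(h^{L-1})\rangle,\qquad F=\tfrac12(f-1)^2 . \tag{3}$$

This is the loss on a sample with input $1$ and label $1$. The vectors $u,v$ initially have standard Gaussian entries. There is one worker, and the first step is an SGD step of size $\eta>0$. Let $G\in\mathbb R^d$ be the gradient (1) at that step.

A *compressor* encodes $G$ as a binary message. Its decoder computes $\tilde G$ from the message and from shared randomness that is independent of the initialization and the round-off.

**Definition 2** (Entire-model compressors). A compressor is *layer-blind* if

$$\tilde G=\pi^{-1}\mathrm{Dec}\big(\mathrm{Enc}(\pi G)\big),$$

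where $\pi$ is a uniformly random permutation of the $d$ entries, hidden from both maps. Apart from their arguments, the maps use only independent shared randomness.

A random operator $Q$ is *magnitude-monotone* if, for every input $g$,

$$|g_a|>|g_b|\quad\Longrightarrow\quad \Pr\big(Q(g)_a\ne0\big)\ge\Pr\big(Q(g)_b\ne0\big).$$

The shuffle does not change the output law of an operator that treats coordinates symmetrically. Examples include scaled signs, count sketches and Gaussian sketches. The entire-model forms of Random $k$, Top $k$, a single fixed or adaptive threshold, TernGrad (Wen et al. 2017) and QSGD are magnitude-monotone. These are the six methods tested by Dutta et al. (2020). Bucketing, and rescaling each layer separately, use positions and are not layer-blind.

**Theorem 3** (Lower bounds). *For the network (3), there is $c>0$, depending only on $\phi$ and $L$, such that the first-layer features after one step satisfy*

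$$\mathbb E\langle|\tilde u_1-u_1|\rangle\ge c\,\eta$$

*for all sufficiently large $m$, in each of the following cases.*

1. *$\sigma\in[0,1]$, and the compressor has expected message length at most $cm$.*
2. *$\sigma\in(0,1]$, and the compressor is layer-blind with expected message length at most $cd$.*
3. *$\sigma\in[0,1]$, and $\tilde G=Q(G)$, where $Q$ is magnitude-monotone and $Q(G)$ has at most $cd$ nonzero entries in expectation.*

*The required width does not depend on the compressor. In case 2 it may depend on $\sigma$.*

Theorems 1 and 3 together give the gap.

**Corollary 1.** *For the network (3), fix $T\ge1$, $\sigma\in(0,1]$ and a tolerance $0<\tau<c\eta$. Require $\|\tilde x-x\|_2\le\tau$ for all forward vectors and all $t\le T$. As $m\to\infty$, the least expected number of bits per step that achieves this is $\Theta(\sqrt d)$, and a layer-wise compressor attains that order. Every layer-blind compressor needs $\Omega(d)$ bits.*

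**Remark 3.** Error feedback does not avoid these bounds, because its buffer is zero at the first step. The gap also does not come from a mismatch of scales, since the gradient entries of all layers of (3) have the same order. Theorem 3 concerns features at the first step. It does not exclude reaching a small loss along a different trajectory.

## 5 Conclusion

For smooth wide networks trained for a fixed number of steps in the maximal update parametrization, the effect of layer-wise Random $k$ is governed by $m/k$, where the general theory has $d/k$. On multilayer perceptrons, $\Theta(\sqrt d)$ bits per step are necessary and sufficient to reproduce the learned features. With any fixed round-off noise, a compressor that ignores layer boundaries needs $\Omega(d)$ bits. It remains open how the required budget grows with the depth and the length of training, and whether the upper bound extends to ReLU and adaptive optimizers.

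## Appendix A. Convergence Analysis: Proofs

### A.1 Proof of Lemma 1

It suffices to treat even integers $q\ge2$. For a random matrix $\mathbf A$ of any shape, define the normalized Schatten norm

$$[\mathbf A]_q=\Big(\frac1m\,\mathbb E\operatorname{tr}(\mathbf A\mathbf A^\top)^{q/2}\Big)^{1/q}.$$

Then $[\operatorname{diag}x]_q=\|x\|_q$. Hölder's inequality for Schatten norms and the Cauchy–Schwarz inequality give $[\mathbf A\mathbf B]_q\le[\mathbf A]_{2q}[\mathbf B]_{2q}$. Multiplication by a contraction does not increase $[\,\cdot\,]_q$. We need four further facts.

**(a) Rows and columns.** Let $\rho$ and $\gamma$ list the Euclidean norms of the rows and columns of $\mathbf A$. Then $[\operatorname{diag}\rho]_q$ and $[\operatorname{diag}\gamma]_q$ are at most $[\mathbf A]_q$. Indeed, Jensen's inequality gives $(\mathbf B_{aa})^{q/2}\le(\mathbf B^{q/2})_{aa}$ for positive semidefinite $\mathbf B$. Apply this to $\mathbf A\mathbf A^\top$ and $\mathbf A^\top\mathbf A$.

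**(b) Entrywise squares.** If $|\mathbf R_{ae}|\le\mathbf A_{ae}^2$ for all $a,e$, then $[\mathbf R]_q\le[\mathbf A]_{2q}^2$. To see this, write $\mathbf R=\operatorname{diag}(\rho)\,\mathbf S\operatorname{diag}(\gamma)$ with $|\mathbf S_{ae}|\le\mathbf A_{ae}^2/(\rho_a\gamma_e)$, where $0/0=0$. By Cauchy–Schwarz,

$$|y^\top\mathbf Sz|^2\le\Big(\sum_{a,e}y_a^2\frac{\mathbf A_{ae}^2}{\rho_a^2}\Big)\Big(\sum_{a,e}z_e^2\frac{\mathbf A_{ae}^2}{\gamma_e^2}\Big)\le\Big(\sum_ay_a^2\Big)\Big(\sum_ez_e^2\Big).$$

Thus $\mathbf S$ is a contraction, and the claim follows from Hölder's inequality and (a).

**(c) Admissible matrices.** An admissible $\mathbf X$ satisfies $[\mathbf X]_q\le C_q$. Expand $\mathbb E\operatorname{tr}(\mathbf X\mathbf X^\top)^{q/2}$ over closed walks of length $q$ in the complete bipartite graph. A walk that uses some edge exactly once contributes zero. Any other walk with $r$ distinct edges contributes at most $C_qm^{-r}$ in absolute value. It visits at most $r+1$ vertices, so there are at most $C_qm^{r+1}$ such walks. The total is at most $C_qm$.

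**(d) Resampling.** Let $Z$ be a function of independent variables, and let $Z^{(e)}$ be its value when the $e$-th variable is replaced by an independent copy. For $q\ge2$,

$$\mathbb E|Z-\mathbb EZ|^q\le C_q\,\mathbb E\Big(\sum_e(Z-Z^{(e)})^2\Big)^{q/2}. \tag{4}$$

This is the moment form of the Efron–Stein inequality (Boucheron et al. 2005, Theorem 2), combined with Jensen's inequality.

Now let $\omega'$ be an independent copy of $\omega$. For each of the $m^2+m$ indices $e$, let $x^{(e)}$ be the value of the node $x$ when $\omega_e$ is replaced by $\omega'_e$. Let $\mathbf Dx$ be the $m\times(m^2+m)$ matrix with columns $x-x^{(e)}$. We prove by induction on the depth that

$$\|x\|_q+[\mathbf Dx]_q\le C_q\qquad\text{for all even }q. \tag{5}$$

*Admissible vectors, averages and convex combinations.* For an admissible vector, the only nonzero block of $\mathbf Dx$ is diagonal, with entries $\chi(\omega_a)-\chi(\omega_a')$. So (5) holds. Multiplication by $\mathbf P$ increases neither norm. Convex combinations preserve (5) by the triangle inequality, whatever the number of terms.

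*Coordinatewise functions.* Let $y=\psi(x^1,\dots,x^r)$. Polynomial growth bounds $\|y\|_q$. Let $\rho^s$ list the row norms of $\mathbf Dx^s$, so that $|(\mathbf Dx^s)_{ae}|\le\rho_a^s$. Taylor's theorem gives

$$\mathbf Dy=\sum_{s}\operatorname{diag}\big(\partial_s\psi(x^1,\dots,x^r)\big)\,\mathbf Dx^s+\operatorname{diag}(w)\sum_s\mathbf R^s,$$

where

$$|\mathbf R^s_{ae}|\le(\mathbf Dx^s)_{ae}^2,\qquad w_a=C\Big(1+\sum_s\big(|x_a^s|+\rho_a^s\big)\Big)^C.$$

By (a) and the induction hypothesis, all moments of $w$ and of $\partial_s\psi$ are bounded. Hölder's inequality and (b) then bound $[\mathbf Dy]_q$.

*Matrix products.* Let $y=\mathbf Xx$ with $\mathbf X_{ab}=\chi(\omega_{ab})$. The transposed case is the same with the indices exchanged. Let $\mathbf X'$ be the matrix built from $\omega'$, and put $\boldsymbol\Xi=\mathbf X-\mathbf X'$. Then

$$\mathbf Dy=\mathbf X\,\mathbf Dx+\mathbf H .$$

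Column $(a,b)$ of $\mathbf H$ has the entry $\boldsymbol\Xi_{ab}\,x_b^{(ab)}$ in row $a$ and zeros elsewhere. The other columns of $\mathbf H$ vanish.

Consequently $\mathbf H\mathbf H^\top$ is diagonal. If $\rho$ lists the row norms of $\mathbf Dx$, its $a$-th entry is at most $\sum_b\boldsymbol\Xi_{ab}^2(|x_b|+\rho_b)^2$. This is the squared norm of row $a$ of $\boldsymbol\Xi\operatorname{diag}(|x|+\rho)$. By (a), (c) and Hölder's inequality,

$$[\mathbf Dy]_q\le[\mathbf X]_{2q}[\mathbf Dx]_{2q}+[\boldsymbol\Xi]_{2q}\big(\|x\|_{2q}+[\mathbf Dx]_{2q}\big)\le C_q .$$

Applying (4) to each $y_a$ and using (a) gives $\|y-\mathbb Ey\|_q\le C_q[\mathbf Dy]_q$.

It remains to bound the mean. Relabeling $[m]$ preserves the law of $\omega$ and permutes the coordinates of every node. Hence $\mathbb Ey_a$ does not depend on $a$. Also, $x^{(ab)}$ is independent of the centered variable $\mathbf X_{ab}$. Therefore

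$$|\mathbb Ey_1|=\frac1m\Big|\sum_{a,b}\mathbb E\big[\mathbf X_{ab}\,(x_b-x_b^{(ab)})\big]\Big|\le\frac1m\,(mK_2)^{1/2}\big(m[\mathbf Dx]_2^2\big)^{1/2}\le C.$$

This completes the proof of (5).

Finally, (4) with $q=2$ gives

$$\operatorname{Var}\langle x\rangle\le\frac Cm\,\mathbb E\|\mathbf Dx\|_{\rm op}^2\le\frac Cm\big(m[\mathbf Dx]_4^4\big)^{1/2}\le Cm^{-1/2}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

*The compression noise.* We may imagine that all entries are rounded, including those the mask discards. Each rounding error is uniform conditionally on the initialization, all masks, all round-off variables and all earlier dithers. The normalized errors are therefore i.i.d. and independent of the initialization, the masks and the round-off. We take them as primitive random variables in place of the dithers.

Fix a step and a layer. Let $\bar G$ be the workers' average of the first term in (1), and let $\bar N$ be their average of $N$. If $M$ is the mask, then

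$$\tilde G=\frac1{p_j}M\odot\big(\bar G+\sigma\bar N+\Delta_j\zeta\big).$$

Here $\zeta$ is the average of the workers' normalized rounding errors plus the master's error. Its entries are independent, centered and bounded by $1$, with variance $\frac1{12}(1+\frac1n)$.

For a matrix layer, write $p=k/m^2=1/(m\varepsilon^2)$ and define

$$\mathbf Y=\varepsilon\,(M-p\,\mathbf 1\mathbf 1^\top),\qquad \mathbf Y'=\sigma\mathbf Y\odot\bar N+\varepsilon M\odot\zeta,\qquad \mathbf Y''=\sigma\bar N/m .$$

The entries of these matrices are centered and bounded by $2$, and have variance at most $1/m$. Let $\omega_{ab}$ collect all primitive variables at position $(a,b)$ of the matrix layers, over all steps and workers. Define $\omega_a$ likewise for the vector layers. Then the three matrices are admissible, as are the initial layers.

Since $1/(pm)=\varepsilon^2$, the following identities hold at $\lambda=\varepsilon$:

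$$\begin{aligned}
\tilde G/m&=(\mathbf P+\lambda\mathbf Y)\odot\bar G+\lambda\mathbf Y'+\mathbf Y''&&\text{(matrix layer)},\\
\tilde G&=\bar G+\sigma\bar N+\lambda^2\zeta&&\text{(vector layer)}.
\end{aligned} \tag{6}$$

Keep $\mathbf Y,\mathbf Y',\mathbf Y''$ and $\zeta$ fixed. Define the run $\theta_t(\lambda)$ by (2) and (6), with $\bar G$ evaluated along that run. At $\lambda=0$ it is the uncompressed run.

*Backpropagation.* The backward vectors are $\bar x^r=m\,\partial F/\partial x^r$, starting from $\bar x^R=\mathbf 1$. Each is a sum of at most $R$ terms of the forms $\partial\psi\odot\bar x^s$, $\mathbf P\bar x^s$ and $\mathbf W^\top\bar x^s$.

For one sample, $m\nabla_jF$ is a sum of backward vectors if $j$ is a vector layer. If $j$ is a matrix layer $\mathbf W$, it is the sum of $\bar x^s(x^r)^\top$ over the operations $x^s=\mathbf Wx^r$. Averaging over samples and workers is a convex combination.

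*The circuit.* We argue by induction on $t$. By (2) and (6), each vector layer at step $t$ is a node. For matrix layers we use the identity

$$\big((\mathbf P+\lambda\mathbf Y)\odot yz^\top\big)w=y\odot\big(\mathbf P(z\odot w)+\lambda\mathbf Y(z\odot w)\big) \tag{7}$$

and its transposed form. Together with (2) and (6), they express the product of a current matrix layer, or its transpose, with a node $w$ through boundedly many further levels of circuit operations. We regard $\lambda$ as a constant admissible vector.

All forward and backward vectors are thus nodes of depth bounded in terms of $R$ and $T$. The number of samples and workers enters only through convex combinations. Assumption 1 makes the polynomial bounds uniform.

Finally, differentiation in $\lambda$ commutes with the linear operations. By the chain rule, it turns a coordinatewise function of nodes into a polynomially smooth function of those nodes and their derivatives. Any fixed number of derivatives therefore gives a bounded family. $\blacksquare$

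### A.3 Proof of Lemma 3

Let $\mathcal F$ be generated by the initialization and the round-off. In the circuit above, regard $w\mapsto\lambda\mathbf Zw$ as a single operation, where $\mathbf Z$ is one of the matrices $\mathbf Y,\mathbf Y'$ or their transposes. Regard $\lambda^2\zeta$ as an input. All other matrices and inputs are $\mathcal F$-measurable and do not depend on $\lambda$. Hence every node is $\mathcal F$-measurable at $\lambda=0$.

We prove the following by induction on the depth of $x$. For every $\mathcal F$-measurable node $z$ of any bounded family,

$$\big(\mathbb E\langle z\odot\dot x\rangle^2\big)^{1/2}\le C/\sqrt m, \tag{8}$$

where $C$ depends on the bounds of the two families.

- For an input, $\dot x=0$.
- For a convex combination, use the triangle inequality.
- If $x=\psi(x^1,\dots,x^r)$, then $\langle z\odot\dot x\rangle=\sum_s\langle(z\odot\partial_s\psi)\odot\dot x^s\rangle$. Each $z\odot\partial_s\psi$ is an $\mathcal F$-measurable node, so the induction hypothesis applies.
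- If $x=\mathbf Aw$, where $\mathbf A$ is $\mathbf P$ or an $\mathcal F$-measurable admissible matrix, then $\langle z\odot\dot x\rangle=\langle(\mathbf A^\top z)\odot\dot w\rangle$. The induction hypothesis applies again.
- If $x=\lambda\mathbf Zw$, then $\dot x=\mathbf Zw(0)$. Given $\mathcal F$, the entries of $\mathbf Z$ are independent and centered, with variance at most $1/m$. By Lemma 1,
$$\mathbb E\langle z\odot\dot x\rangle^2\le\frac1m\,\mathbb E\big[\langle z^2\rangle\langle w(0)^2\rangle\big]\le\frac Cm .$$

Taking $z=\mathbf 1$ in (8) proves the lemma. $\blacksquare$

### A.4 Proof of Theorem 1

By Lemmas 1 and 2, $\|\partial_\lambda^rx(\lambda)\|_2\le C$ for $r\le3$ and $\lambda\in[0,1]$. Minkowski's inequality gives

$$\|x(\varepsilon)-x(0)\|_2\le\int_0^\varepsilon\|\partial_\lambda x(\lambda)\|_2\,d\lambda\le C\varepsilon .$$

Taylor's formula gives

$$\langle x(\varepsilon)\rangle-\langle x(0)\rangle=\varepsilon\langle\dot x\rangle+\int_0^\varepsilon(\varepsilon-\lambda)\,\langle\partial_\lambda^2x(\lambda)\rangle\,d\lambda .$$

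By Lemma 3, the right side has $L^2$ norm at most $C(\varepsilon/\sqrt m+\varepsilon^2)$. Since $k\le m^2$, we have $m^{-1/2}\le\varepsilon$, so this is $O(\varepsilon^2)$.

It remains to count bits. Consider a worker's gradient in one layer. Apart from round-off, it is a convex combination of bounded sums of nodes, or of outer products of nodes. By Lemma 1, the average absolute value of its entries has bounded expectation. The same then holds for the master's averages.

The current mask is independent of the current gradient. The expected cost of layer $j$, which has $d_j$ entries, is therefore at most

$$Cp_jd_j\big(1+\log(1/\Delta_j)\big).$$

This equals $Ck$ for a matrix layer. For a vector layer it equals $Cm(1+\log(k/m))\le Ck$. $\blacksquare$

### A.5 Proof of Theorem 2

Let $x$ be a forward vector. One more term of Taylor's formula gives

$$\varepsilon^{-2}\big(\langle x(\varepsilon)\rangle-\langle x(0)\rangle\big)=\varepsilon^{-1}\langle\dot x\rangle+\tfrac12\langle\ddot x\rangle+O_{L^2}(\varepsilon).$$

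By Lemma 3, the first term is $O_{L^2}(\sqrt p)$, where $p=k/m^2\to0$. By Lemma 1, $\operatorname{Var}\langle\ddot x\rangle\to0$. It suffices to show that $\mathbb E\langle\ddot x\rangle$ has a limit that does not depend on the sequence $k$.

The run depends on the compression noise only through $\lambda\mathbf Y$, $\lambda\mathbf Y'$ and $\lambda^2\zeta$. Hence $\langle\ddot x\rangle$ is a quadratic form in the entries of the matrices $\mathbf Y,\mathbf Y'$, plus a linear form in the vectors $\zeta$. The coefficients depend on the initialization but not on $k$.

Since $\sigma=0$, these noise entries are independent of the initialization, centered and pairwise uncorrelated. The entries of $\mathbf Y$ have variance $(1-p)/m$, and those of $\mathbf Y'$ have variance $(1+\frac1n)/(12m)$. Thus

$$\mathbb E\langle\ddot x\rangle=(1-p)A_m+\tfrac1{12}\big(1+\tfrac1n\big)B_m .$$

Here $A_m$ is the value of $\mathbb E\langle\ddot x\rangle$ when the matrices $\mathbf Y$ have independent $\mathcal N(0,1/m)$ entries and the other noises vanish. The number $B_m$ is defined in the same way with $\mathbf Y'$.

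We use the Master Theorem of Yang and Hu (2021). It concerns a fixed finite program built from Gaussian vectors with i.i.d. coordinates, independent matrices with i.i.d. $\mathcal N(0,1/m)$ entries and their transposes, coordinate averages, and coordinatewise pseudo-Lipschitz functions. It states that every coordinate average in such a program converges almost surely to a deterministic limit.

The data are fixed and polynomially smooth functions are pseudo-Lipschitz, so the circuits defining $A_m$ and $B_m$ are such programs. Lemma 1 supplies uniform integrability. Both sequences therefore converge. $\blacksquare$

### A.6 Proof of Proposition 1

Put $h=\mathbf Wu$, $g=\mathbf W^\top h$ and $\eta=\frac12$. The uncompressed step gives

$$\mathbf W_1=\mathbf W-\eta\,hu^\top/m,\qquad u_1=u-\eta g .$$

Write $\beta_W=1/p_W-1$ and $\beta_u=1/p_u-1$. Given the initialization, the entries of $\tilde{\mathbf W}_1$ and $\tilde u_1$ are independent, with means given by $\mathbf W_1$ and $u_1$. Their variances are at least $\eta^2\beta_Wh_a^2u_b^2/m^2$ and $\eta^2\beta_ug_b^2$, respectively.

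For independent $X,Y$ we have $\operatorname{Var}(XY)\ge(\mathbb EY)^2\operatorname{Var}X+(\mathbb EX)^2\operatorname{Var}Y$. The conditional expected excess loss is therefore

$$\frac1{2m}\sum_{a,b}\operatorname{Var}\big(\tilde{\mathbf W}_{1,ab}\,\tilde u_{1,b}\big)\ge\frac{\eta^2}2\left[\frac{\beta_W}m\langle h^2\rangle\langle u^2\odot u_1^2\rangle+\beta_u\langle g^2\rangle\min_b\sum_a\mathbf W_{1,ab}^2\right].$$

In probability, $\langle u^2\rangle\to1$ and $\langle h^2\rangle\to1$. Since $\langle u\odot g\rangle=\langle h^2\rangle$,

$$\langle u^2\odot u_1^2\rangle\ge\langle u\odot u_1\rangle^2\to\tfrac14,\qquad \langle g^2\rangle\ge\langle h^2\rangle^2/\langle u^2\rangle\to1 .$$

The column norms of $\mathbf W$ tend to $1$ uniformly. The update changes each of them by at most $\eta\max_b|u_b|\sqrt{\langle h^2\rangle/m}\to0$.

The conditional excess is thus always nonnegative. With probability tending to one, it is at least $(\frac1{32}-o(1))(\beta_W/m+\beta_u)$. Taking expectations proves the claim. $\blacksquare$

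### A.7 Proof of Theorem 3

We begin with a counting lemma.

**Lemma 4.** *Let $s\in\{-1,0,1\}^D$ be exchangeable, and let $r\ge1$ be an integer. Suppose that, with probability at least $\frac34$, $s$ has at least $r$ entries of each sign. Let $\hat s\in\{-1,1\}^D$ be computed from a binary message and from shared randomness independent of $s$. If the expected message length is $b\le r/32-1$, then*

$$\mathbb E\,\#\{a: s_a\ne0,\ \hat s_a\ne s_a\}\ge r/16 .$$

*Proof.* Condition on the numbers of positive and negative entries, and suppose that both are at least $r$. The arrangement is uniform. We can therefore generate it so that $r$ disjoint pairs of positions each contain one entry of each sign, in independent uniformly random orders.

A fixed $\hat s$ errs on each pair with probability at least $\frac12$, independently over the pairs. By Hoeffding's inequality, it makes at most $r/4$ errors with probability at most $e^{-r/8}$.

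Given the shared randomness, messages of length at most $4b$ produce fewer than $2^{4b+1}$ outputs. A longer message has probability at most $\frac14$. So the probability of at most $r/4$ errors is bounded by

$$\tfrac14+\tfrac14+2^{4b+1}e^{-r/8}\le\tfrac58 .$$

The expected number of errors is at least $\frac38\cdot\frac r4\ge\frac r{16}$. $\square$

**The gradient at initialization.** Put $b^{L-1}=v$, $\delta^j=\phi'(h^j)\odot b^j$ and $b^{j-1}=(\mathbf W^j)^\top\delta^j$. Call the gradient without round-off the *clean* gradient. Its blocks for $u$ and for $\mathbf W^j$ are

$$(f-1)\,\delta^1\qquad\text{and}\qquad(f-1)\,\delta^j\phi(h^{j-1})^\top .$$

As $m\to\infty$, we have $f\to0$ in probability. Moreover, the empirical law of the pairs $(h_a^j,b_a^j)$ converges in probability, with all moments, to the law of two independent centered Gaussians with positive variances. This is the standard description of backpropagation at initialization (Yang 2020), and we recall the argument.

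Given $z=\phi(h^{j-1})$, the entries of $h^j$ are i.i.d. $\mathcal N(0,\langle z^2\rangle)$. The vector $v$ is independent of all the $h^j$. Given all the $h^i$ and $\delta^j$, the vector $b^{j-1}$ is distributed as

$$\frac{\langle h^j\odot\delta^j\rangle}{\langle z^2\rangle}\,z+\langle(\delta^j)^2\rangle^{1/2}\,\boldsymbol\Pi w,$$

where $w$ is a fresh standard Gaussian vector and $\boldsymbol\Pi$ projects onto $z^\perp$. By downward induction on $j$, the first coefficient tends to zero and the second to a positive constant. Positivity holds because neither $\phi$ nor $\phi'$ vanishes identically.

It follows that the empirical law of the clean entries of layer $u$ converges in probability to a law $\nu_1$. The empirical law of all $d$ clean entries converges to a law $\nu$, to which only the matrix layers contribute.

Each of $\nu_1,\nu$ is the law of a product $SZ$, where $Z$ is standard Gaussian and $S$ is independent of $Z$ and not almost surely zero. Both laws are therefore symmetric, with continuous positive densities on $\mathbb R\setminus\{0\}$.

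Throughout, we use $\tilde u_1-u_1=-\eta(\tilde G_u-G_u)$, where the subscript $u$ denotes the first-layer block. An entry of magnitude at least $1$ that is decoded with the wrong sign, or as zero, has error at least $1$. We set $\operatorname{sign}0=1$.

**Case 1.** Let $s_a$ be the sign of $(G_u)_a$ when its magnitude is at least $1$, and let $s_a=0$ otherwise. Relabeling the first-layer neurons shows that $s$ is exchangeable.

Put $\alpha=\frac12\nu_1([2,\infty))$. With probability tending to one, $s$ has at least $\alpha m$ entries of each sign. Apply Lemma 4 to $\hat s=\operatorname{sign}\tilde G_u$. If the expected length is at most $\alpha m/32-1$, the expected feature error is at least $\eta\alpha/16$.

**Case 2.** Partition $[-2,-1)\cup[1,2)$ into intervals of length $\ell=1/\lceil2/\sigma\rceil$. Then $\beta=\ell/\sigma$ lies in $[\frac14,\frac12]$. Say that an entry has *type $I$* if both its clean value and its value in $G$ lie in the interval $I$.

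Suppose a clean value lies in $I$. Since $\ell\le\sigma/2$, the range of its noisy value contains $I$. The entry thus has type $I$ with probability $\beta$, and in that event its value is uniform on $I$.

Condition on the clean gradient and on all the types. The entries of type $I$ are then i.i.d. and independent of the remaining entries. A layer-blind compressor commutes in law with permutations. Hence *all entries of type $I$ have the same conditional probability $e_I$ of being decoded with the wrong sign*, whichever layer they belong to.

Let $n_I$ count the entries of type $I$ in the entire model, and let $n_I^u$ count those in layer $u$. There are finitely many intervals, and in probability

$$n_I/d\to\beta\nu(I),\qquad n_I^u/m\to\beta\nu_1(I).$$

Let $K$ be twice the maximum, over $1\le|z|\le2$, of the ratio of the density of $\nu$ to that of $\nu_1$. It does not depend on $\sigma$. With probability tending to one, $n_I/d\le Kn_I^u/m$ for all $I$. Therefore

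$$\frac1d\,\mathbb E\sum_In_Ie_I\le\frac Km\,\mathbb E\sum_In_I^ue_I+o(1)\le\frac K\eta\,\mathbb E\langle|\tilde u_1-u_1|\rangle+o(1), \tag{9}$$

uniformly over compressors.

Now give each entry that has a type its sign, give the other entries the value zero, and apply $\pi$. The resulting vector $s$ is exchangeable and independent of the shared randomness. Put $\alpha=\frac18\nu([1,2))$. With probability tending to one, $s$ has at least $\alpha d$ entries of each sign.

The signs of the decoder's output, before $\pi^{-1}$ is applied, depend only on the message and the shared randomness. Suppose the expected length is at most $\alpha d/32-1$. By Lemma 4, the left side of (9) is at least $\alpha/16$. The expected feature error is then at least $\eta\alpha/(32K)$ for large $m$.

**Case 3.** Round-off changes each entry by at most $\frac12$. So there is $\alpha>0$, independent of $\sigma$, such that the following two statements hold with probability tending to one:

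- at least $\alpha d$ entries of $G$ have magnitude at least $3$;
- at least $\alpha m$ entries of $G_u$ have magnitude in $[1,3)$.

Let $k(G)$ be the conditional expected number of nonzero entries of $Q(G)$. By monotonicity, each entry in the second group is nonzero after compression with probability at most $k(G)/(\alpha d)$.

If $\mathbb Ek(G)\le\alpha d/8$, then $k(G)\le\alpha d/2$ with probability at least $\frac34$. For large $m$, all three events hold together with probability at least $\frac12$. On their intersection, the conditional expected feature error is at least $\eta\alpha/2$. The unconditional error is at least $\eta\alpha/4$.

Choosing $c$ below the constants in the three cases proves the theorem. $\blacksquare$

### A.8 Proof of Corollary 1

For the upper bound, apply Theorem 1 with $k=m\max\{1,C^2/\tau^2\}$, which is at most $m^2$ for large $m$. For the lower bounds, note that $h^1=u$ is a forward vector and that $\mathbb E\langle|x|\rangle\le\|x\|_2$. Cases 1 and 2 of Theorem 3 then apply at $t=1$. $\blacksquare$
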